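# Orbits of the Proximity Algorithm for Sums of Composite Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the sequences that the proximity algorithm of Combettes, Dũng, and Vũ can generate in a Hilbert space. Under their qualification condition, these are exactly the sequences such that $\sum_n n^2\|x_{n+1}-x_n\|^2<+\infty$. In particular, the primal iterates have finite length. Exact descriptions are also obtained for finite-dimensional, feasible, and arbitrary data, with consequences for Dykstra's algorithm and for convergence curves.

**Keywords:** best approximation, convex interpolation, Dykstra's algorithm, finite length, forward-backward splitting, proximity operator.

## 1. Introduction

Throughout, $\mathcal H\neq\{0\}$ is a real Hilbert space and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on $\mathcal H$. The proximity operator of $f\in\Gamma_0(\mathcal H)$ sends $z$ to the minimizer $\operatorname{prox}_fz$ of $f+\|\cdot-z\|^2/2$. Combettes, Dũng, and Vũ [11] devised a splitting method to evaluate it in the following setting.

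**Problem 1.1.** The data are a point $z\in\mathcal H$, weights $\omega_1,\dots,\omega_m>0$ with sum $1$ and, for each $i$, a real Hilbert space $\mathcal G_i$, a point $r_i\in\mathcal G_i$, a function $g_i\in\Gamma_0(\mathcal G_i)$, and a nonzero bounded linear operator $L_i\colon\mathcal H\to\mathcal G_i$. The task is to
$$
\underset{x\in\mathcal H}{\text{minimize}}\;\;f(x)+\tfrac12\|x-z\|^2,\quad\text{where}\quad f(x)=\sum_{i=1}^m\omega_ig_i(L_ix-r_i).\tag{1.1}
$$

The dual problem is to minimize, over $\mathcal G_1\times\dots\times\mathcal G_m$, the function
$$
(v_i)_i\mapsto\frac12\Big\|z-\sum_{i=1}^m\omega_iL_i^*v_i\Big\|^2+\sum_{i=1}^m\omega_i\big(g_i^*(v_i)+\langle v_i,r_i\rangle\big).\tag{1.2}
$$
We call Problem 1.1 *feasible* if $\operatorname{dom}f\neq\varnothing$, and *qualified* if $(r_i)_i$ lies in the strong relative interior of $\{(L_ix-y_i)_i\mid x\in\mathcal H,\ y_i\in\operatorname{dom}g_i\}$. By [11, Theorem 2.2], if the problem is qualified, then the dual problem has a solution and the primal iterates $(x_n)$ converge strongly to $x=\operatorname{prox}_fz$.

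We ask the converse question: *which sequences in $\mathcal H$ does the algorithm generate as the data vary?* An answer identifies every property that all primal orbits share. We have not seen this question raised. The closest results are the following, where $d_n=\|x_{n+1}-x_n\|$.

A) When a dual solution exists, the estimates of [5, 12] for the unrelaxed method with constant step size give $\|x_n-x\|=o(n^{-1/2})$ and $d_n=o(1/n)$. For the Dykstra-like special case of [9], whose dual iteration alternates two proximity operators, [4, Theorem 3.1] gives $\sum nd_n^2<+\infty$. Faster rates for related methods hold under geometric assumptions [20].

B) In finite dimension, unrelaxed forward-backward sequences with steps below the inverse Lipschitz constant are self-contracted. Hence they have finite length when a minimizer exists [6]. In infinite dimension, they need not even converge strongly [3].

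C) Realization theorems are known for the residual curves of GMRES [14] and for smooth self-contracted curves as gradient trajectories [13]. Dykstra's algorithm is known to have arbitrarily long stalling phases [1].

The estimates in A) do not imply that $\sum d_n<+\infty$, and the bounds in B) depend on the dimension. We show that the orbits of qualified problems satisfy $\sum n^2d_n^2<+\infty$ for all admissible parameters, and that **every** sequence with this property is such an orbit. Three further regimes are characterized as well. These results are proved in Section 2. Section 3 treats best approximation and convergence curves.

We follow the notation of [2], and $\mathbb N=\{0,1,\dots\}$. For a sequence $(x_n)_{n\in\mathbb N}$ we always write $d_n=\|x_{n+1}-x_n\|$. Its *length* is $\sum d_n$. Its *quadratic variation* is the supremum of $\sum_k\|x_{n_{k+1}}-x_{n_k}\|^2$ over all finite increasing families $(n_k)$. A sequence with finite quadratic variation is a Cauchy sequence. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the running indices, and $a\asymp b$ if $a\lesssim b\lesssim a$.

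## 2. Main result

We consider [11, Algorithm 2.1] with exact evaluations of the proximity operators. It is well defined even when the problem is infeasible.

**Algorithm 2.1.** Set $\rho=(\max_i\|L_i\|)^{-2}$. Choose *admissible parameters*
$$
0<\varepsilon<\min\{1,\rho\},\qquad\gamma_n\in[\varepsilon,2\rho-\varepsilon],\qquad\lambda_n\in[\varepsilon,1],
$$
and points $v_{i,0}\in\mathcal G_i$. For $n=0,1,\dots$, set
$$
\left\lfloor\begin{array}{l}
x_n=z-\sum_{i=1}^m\omega_iL_i^*v_{i,n}\\[1mm]
v_{i,n+1}=v_{i,n}+\lambda_n\Big(\operatorname{prox}_{\gamma_ng_i^*}\big(v_{i,n}+\gamma_n(L_ix_n-r_i)\big)-v_{i,n}\Big)\quad(1\le i\le m).
\end{array}\right.\tag{2.1}
$$

Any sequence $(x_n)$ obtained in this way is called an *orbit* of the problem. We introduce four classes of sequences in $\mathcal H$:
$$
\begin{aligned}
\mathcal S_0&:\quad\textstyle\sum_nd_n^2<+\infty;\\
\mathcal S_1&:\quad\textstyle\sum_nnd_n^2<+\infty\ \text{ and the quadratic variation is finite};\\
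\mathcal S_2&:\quad\textstyle\sum_nn^2d_n^2<+\infty;\\
\mathcal S_3&:\quad\textstyle\sum_n\big(\sum_{k\ge n}d_k^2\big)^{1/2}<+\infty.
\end{aligned}
$$
By the Cauchy–Schwarz inequality, the sequences in $\mathcal S_2$ have finite length.

**Theorem 2.2.** *Let $(x_n)_{n\in\mathbb N}$ be a sequence in $\mathcal H$.*

(i) *It is an orbit of some instance of Problem 1.1 if and only if it belongs to $\mathcal S_0$.*

(ii) *It is an orbit of a feasible instance if and only if it belongs to $\mathcal S_1$.*

(iii) *Each of the following is equivalent to $(x_n)\in\mathcal S_2$.*

- (a) *It is an orbit of an instance with real-valued Lipschitz functions $g_i$.*
- (b) *It is an orbit of a qualified instance.*
- (c) *It is an orbit of an instance whose dual problem has a solution.*

(iv) *If $\mathcal H$ is finite-dimensional and the spaces $\mathcal G_i$ are required to be finite-dimensional, then each of* (a), (b), (c) *is equivalent to $(x_n)\in\mathcal S_3$.*

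*In every case the sequence can be realized with $m=1$, $r_1=0$, and $v_{1,0}=0$. Moreover, $\rho$ and the admissible parameters can be prescribed in advance, provided that*
$$
\beta=\inf_{n\in\mathbb N}\big(\gamma_{n+1}-(1-\lambda_n)\gamma_n\big)>0.\tag{2.2}
$$

Condition (2.2) holds if $\lambda_n\equiv1$, and also if $(\gamma_n)$ is constant. The necessity statements do not require it. Henceforth $s_n=\lambda_n\gamma_n\in[\varepsilon^2,2\rho-\varepsilon]$. In this section, implicit constants depend only on $\varepsilon$, $\rho$, and, from Lemma 2.4 on, $\beta$.

Necessity will follow from a general property of the forward-backward method. Along a convex gradient flow the speed is nonincreasing [8]. With variable steps and relaxations, we use the gap between the objective and a Moreau envelope in place of the squared speed.

Let $\mathcal G$ be a real Hilbert space and let $\phi\colon\mathcal G\to\mathbb R$ be convex with a $\rho^{-1}$-Lipschitz gradient. Set $D(v,v')=\phi(v)-\phi(v')-\langle v-v',\nabla\phi(v')\rangle$. Recall from [2, Theorem 18.15] that
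$$
\rho\|\nabla\phi(v)-\nabla\phi(v')\|^2\le2D(v,v')\le\rho^{-1}\|v-v'\|^2.\tag{2.3}
$$

**Proposition 2.3.** *Let $h\in\Gamma_0(\mathcal G)$ and set $F=\phi+h$. Let $X$ be a map from $\mathcal G$ to a Hilbert space such that $\|Xv-Xv'\|^2\le2D(v,v')$ for all $v,v'$, for instance $X=\sqrt\rho\,\nabla\phi$. Given $v_0\in\mathcal G$ and admissible parameters, set*
$$
t_n=\operatorname{prox}_{\gamma_nh}\big(v_n-\gamma_n\nabla\phi(v_n)\big),\qquad v_{n+1}=v_n+\lambda_n(t_n-v_n),\qquad x_n=Xv_n.\tag{2.4}
$$
*Then $(x_n)\in\mathcal S_0$. If $\inf F>-\infty$, then $(x_n)\in\mathcal S_1$. If $F$ has a minimizer, then $(x_n)\in\mathcal S_2$ and, if in addition $\dim\mathcal G<+\infty$, then $(x_n)\in\mathcal S_3$.*

*Proof.* Set $u_n=(v_n-t_n)/\gamma_n$ and $y_n=u_n-\nabla\phi(v_n)$. Then $v_{n+1}=v_n-s_nu_n$ and $y_n\in\partial h(t_n)$. Until Step 5 we assume that $v_0\in\operatorname{dom}h$, so that every $v_n$ lies in $\operatorname{dom}h$.

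*Step 1: basic inequalities.* Set $F_n=F(v_n)$, $D_n=D(v_{n+1},v_n)$, and
$$
\delta_n=h(v_n)-h(t_n)-\langle v_n-t_n,y_n\rangle\ge0.
$$
The subgradient inequality at $t_n$ gives
$$
(\forall v\in\mathcal G)\quad F(v)\ge F_n-\delta_n+\langle v-v_n,u_n\rangle+D(v,v_n).\tag{2.5}
$$
By convexity, $h(v_{n+1})\le h(v_n)-\lambda_n\delta_n-s_n\langle u_n,y_n\rangle$. Since $D_n\le s_n^2\|u_n\|^2/(2\rho)$, we obtain
$$
F_n-F_{n+1}\ge s_n\|u_n\|^2+\lambda_n\delta_n-D_n\gtrsim\|u_n\|^2+\delta_n.\tag{2.6}
$$

*Step 2: a second decreasing quantity.* Set $\tau=8\rho^2/\varepsilon$ and $\widetilde F(v)=\min_{v'}\big(F(v')+\|v-v'\|^2/(2\tau)\big)$. Define
$$
E_n=F(v_n)-\widetilde F(v_n),\qquad\bar v_n=\operatorname{prox}_{\tau F}v_n,\qquad q_n=\frac{v_n-\bar v_n}{\tau}=\nabla\widetilde F(v_n).
$$
The inclusion $q_n-\nabla\phi(\bar v_n)\in\partial h(\bar v_n)$ and (2.5) yield, respectively,
$$
\begin{aligned}
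F_n&\ge F(\bar v_n)+\tau\|q_n\|^2+D(v_n,\bar v_n),\\
F(\bar v_n)&\ge F_n-\delta_n-\tau\langle q_n,u_n\rangle+D(\bar v_n,v_n).
\end{aligned}
$$
As $\widetilde F(v_n)=F(\bar v_n)+\tau\|q_n\|^2/2$, it follows that
$$
\tfrac\tau2\|q_n\|^2\le E_n\le\delta_n+\tfrac\tau2\|u_n\|^2\tag{2.7}
$$
and
$$
\tau\langle u_n-q_n,q_n\rangle\ge D(v_n,\bar v_n)+D(\bar v_n,v_n)-\delta_n.\tag{2.8}
$$
Set $\eta_n=s_n/\tau\le\varepsilon/(4\rho)$. Then
$$
v_{n+1}=\eta_n\bar v_n+(1-\eta_n)\Big(v_n-\frac{s_n}{1-\eta_n}(u_n-q_n)\Big).
$$
The convexity of $D(\cdot,v_n)$ and (2.3) therefore give
$$
D_n\le\eta_nD(\bar v_n,v_n)+\frac{s_n^2}{2\rho(1-\eta_n)}\|u_n-q_n\|^2.\tag{2.9}
$$
Since $\widetilde F$ is convex, $\widetilde F(v_{n+1})-\widetilde F(v_n)\ge-s_n\langle u_n,q_n\rangle$. Adding this to (2.6) and using (2.8) and (2.9), we get
$$
\begin{aligned}
E_n-E_{n+1}&\ge s_n\|u_n-q_n\|^2+s_n\langle u_n-q_n,q_n\rangle+\lambda_n\delta_n-D_n\\
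&\ge s_n\Big(1-\frac{s_n}{2\rho(1-\eta_n)}\Big)\|u_n-q_n\|^2+\eta_nD(v_n,\bar v_n)+(\lambda_n-\eta_n)\delta_n.
\end{aligned}
$$
The three coefficients are bounded below by a positive constant, because $2\rho(1-\eta_n)\ge2\rho-\varepsilon/2$ and $\eta_n\le\lambda_n/4$.

The point $v'=v_n-s_nq_n$ lies on the segment $[v_n,\bar v_n]$, so $D(v',\bar v_n)\le D(v_n,\bar v_n)$. The triangle inequality along $Xv_n$, $X\bar v_n$, $Xv'$, $Xv_{n+1}$ gives
$$
d_n\le2\sqrt{2D(v_n,\bar v_n)}+\rho^{-1/2}s_n\|u_n-q_n\|.
$$
Consequently,
$$
d_n^2+\delta_n+\|u_n-q_n\|^2\lesssim E_n-E_{n+1}.\tag{2.10}
$$
In particular, $(E_n)$ is nonincreasing. Together with (2.6) and (2.7), this also shows that
$$
\sum_{k\ge n}d_k^2\lesssim E_n\asymp\delta_n+\|u_n\|^2\lesssim F_n-F_{n+1}.\tag{2.11}
$$

*Step 3: the classes $\mathcal S_0$, $\mathcal S_1$, and $\mathcal S_2$.* By (2.11), $(x_n)\in\mathcal S_0$. Suppose that $\inf F>-\infty$. Summing (2.11) gives $\sum E_n<+\infty$ and $\sum nd_n^2<+\infty$. For $k<n$, (2.5), (2.11), and the monotonicity of $(E_j)$ yield
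$$
\tfrac12\|x_k-x_n\|^2\le F_k-F_n+\delta_n+\|u_n\|\sum_{j=k}^{n-1}s_j\|u_j\|\lesssim F_k-F_n+\sum_{j=k}^{n-1}E_j\lesssim F_k-F_n.
$$
Hence the quadratic variation is finite and $(x_n)\in\mathcal S_1$.

Now let $v$ minimize $F$. By (2.5),
$$
0\le2s_n\big(F_n-F(v)\big)\le\|v_n-v\|^2-\|v_{n+1}-v\|^2+s_n^2\|u_n\|^2+2s_n\delta_n.
$$
The last two terms are summable. Thus $(v_n)$ is bounded and $\sum(F_n-F(v))<+\infty$. By (2.11),
$$
\sum_k\binom{k+2}{2}d_k^2=\sum_n\sum_{j\ge n}\sum_{k\ge j}d_k^2\lesssim\sum_n\big(F_n-F(v)\big)<+\infty.
$$

*Step 4: the class $\mathcal S_3$.* Suppose in addition that $\dim\mathcal G<+\infty$. By (2.11), it suffices to prove that $\sum\sqrt{E_n}<+\infty$. Set
$$
N=\{n\in\mathbb N\mid s_n\|u_n\|^2<2(\delta_n+D_n)\}.
$$
Applying (2.10) with $X=\sqrt\rho\,\nabla\phi$, we find that
$$
D_n\le\langle v_{n+1}-v_n,\nabla\phi(v_{n+1})-\nabla\phi(v_n)\rangle\lesssim\|u_n\|\sqrt{E_n-E_{n+1}}.
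$$
Let $n\in N$. This estimate and (2.10) give $\|u_n\|^2\lesssim E_n-E_{n+1}$. Hence $E_n\lesssim E_n-E_{n+1}$, and so $\sqrt{E_n}\lesssim\sqrt{E_n}-\sqrt{E_{n+1}}$. Therefore $\sum_{n\in N}\sqrt{E_n}<+\infty$, and the numbers $\ell_n=\sum_{k\in N,\,k\ge n}\|v_{k+1}-v_k\|$ are finite.

Now let $n\notin N$ and $j>n$. Since $F_j\le F_{n+1}$, (2.5) and (2.6) give $\langle v_j-v_n,u_n\rangle\le\delta_n+D_n-s_n\|u_n\|^2$. Thus
$$
\|v_{n+1}-v_j\|^2-\|v_n-v_j\|^2\le s_n\big(2\delta_n+2D_n-s_n\|u_n\|^2\big)\le0.
$$
Equip $\mathcal G\times\mathbb R$ with the norm $\|(v,\ell)\|_1=\|v\|+|\ell|$ and set $V_n=(v_n,\ell_n)$. Then
$$
(\forall j>n)\quad\|V_{n+1}-V_j\|_1\le\|V_n-V_j\|_1.\tag{2.12}
$$
This has just been shown for $n\notin N$, and it follows from the triangle inequality for $n\in N$.

By a theorem of Stepanov and Teplitskaya [18, Theorem 3.1], every bounded sequence satisfying (2.12) in a finite-dimensional normed space has finite length. Hence $\sum\|u_n\|<+\infty$. For $n\notin N$ we have $\delta_n\lesssim\|u_n\|^2$, so $\sqrt{E_n}\lesssim\|u_n\|$. Altogether, $\sum\sqrt{E_n}<+\infty$.

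*Step 5: arbitrary $v_0$.* Let $(v_n')$ be generated with the same parameters from a point in $\operatorname{dom}h$. The nonexpansiveness of proximity operators, the convexity of $\|\cdot\|^2$, and (2.3) give
$$
\|v_{n+1}-v_{n+1}'\|^2\le\|v_n-v_n'\|^2-s_n(2-\gamma_n/\rho)\big(D(v_n,v_n')+D(v_n',v_n)\big).
$$
Thus $\sum\|Xv_n-Xv_n'\|^2<+\infty$, and $(x_n)\in\mathcal S_0$.

Suppose that $\inf F>-\infty$. By (2.11) and Step 3, $(u_n')$ and $(\nabla\phi(v_n'))$ are bounded. So are $(v_n-v_n')$ and $(t_n-t_n')$, and therefore so is $(y_n)$. Fenchel duality provides $\bar y$ such that $h^*(\bar y)+\phi^*(-\bar y)=-\inf F$. Take $R\ge\max\{\|\bar y\|,\sup_n\|y_n\|\}$ and set
$$
h_R(v)=\sup_{\|y\|\le R}\big(\langle v,y\rangle-h^*(y)\big).
$$
Then $h_R$ is real-valued, $y_n\in\partial h_R(t_n)$ for every $n$, and $\inf F\le\phi+h_R\le F$. Replacing $h$ by $h_R$ thus preserves the iterates and the hypotheses, and Steps 1–4 apply. $\square$

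For sufficiency, we append to the dual variable a component that $L_1^*$ annihilates. The next lemma constructs it so that its convexity compensates for the oscillations of the prescribed sequence.

**Lemma 2.4.** *Fix admissible parameters satisfying (2.2), and let $(x_n)\in\mathcal S_\alpha$, where $\alpha\in\{0,1,2,3\}$. Set $\mathcal K=\ell^2(\mathbb N)$ if $\alpha=2$, and $\mathcal K=\mathbb R$ otherwise. There exist a bounded sequence $(p_n)$ in $\mathcal K$ and a real sequence $(\psi_n)$ such that the quantities*
$$
\begin{gathered}
w_n=-\sum_{k<n}s_kp_k-\gamma_np_n,\qquad\theta_n=\langle w_n,p_n\rangle-\psi_n,\\
B(i,j)=\psi_i-\psi_j-\langle w_i-w_j,p_j\rangle
\end{gathered}
$$
*satisfy*
$$
(\forall i\neq j)\quad B(i,j)\ge\big(\|x_i-x_j\|+d_i+d_j\big)^2.\tag{2.13}
$$
*In addition, if $\alpha=1$, then $p_n\to0$ and $\sup\theta_n<+\infty$. If $\alpha\ge2$, then $(w_n)$ is bounded.*

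*Proof.* Replacing $(p_n,\psi_n)$ by $(Ap_n,A^2\psi_n)$ multiplies $B$ by $A^2$. It is therefore enough to obtain (2.13) up to a constant factor.

Set $N_l=2^l-1$, $J_l=\{N_l,\dots,N_{l+1}-1\}$, and $\Delta_l=(\sum_{n\in J_l}d_n^2)^{1/2}$. Then $\|x_{N_{l+1}}-x_{N_l}\|\le2^{l/2}\Delta_l$, and the hypothesis implies that
$$
(2^{\alpha l/2}\Delta_l)_l\in\ell^2\ \text{ if }\alpha\le2,\qquad(2^l\Delta_l)_l\in\ell^1\ \text{ if }\alpha=3.\tag{2.14}
$$

*Step 1: a majorant for the oscillations.* Define $c_l\ge0$ as follows.

- If $\alpha=0$, set $\sqrt{c_l}=\sum_{k\le l}2^{k/2}\Delta_k$.
- If $\alpha=1$, set $c_l=Q_{l+1}-Q_l$, where $Q_l$ is the quadratic variation of $(x_{N_0},x_{N_1},\dots,x_{N_l})$.
- If $\alpha\ge2$, set $\sqrt{c_l}=\sum_{k\ge l}2^{k/2}\Delta_k$.

In each case,
$$
(\forall a<b)\quad\|x_{N_b}-x_{N_a}\|^2\le\sum_{a\le l<b}c_l.\tag{2.15}
$$
Moreover, (2.14) holds with $2^{-l/2}\sqrt{c_l}$ in place of $\Delta_l$. For $\alpha=1$, this says that $\sum c_l<+\infty$. In the other cases, it holds because convolution with a summable geometric sequence preserves $\ell^1$ and $\ell^2$.

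For $k\in J_l$, let $M_k$ be the largest average of $(d_n+d_{n+1})_n$ over the integer intervals $I$ such that $k\in I\subset J_l$. Set
$$
\mu_k=M_k^2+4^{-l}c_l,\qquad b_l=\Big(\sum_{k\in J_l}\mu_k\Big)^{1/2}.
$$
The discrete Hardy–Littlewood maximal operator is bounded on $\ell^2$ [15]. Hence $b_l\lesssim\Delta_l+\Delta_{l+1}+2^{-l/2}\sqrt{c_l}$, and (2.14) holds with $b_l$ in place of $\Delta_l$.

Given $i<j$, set $I_l=J_l\cap[i,j-1]$ and
$$
S(i,j)=\sum_{l:\,I_l\neq\varnothing}|I_l|^2\min_{k\in I_l}\mu_k.
$$
Suppose that $i\in J_a$ and $j-1\in J_b$. For $l\in\{a,b\}$ we have
$$
\sum_{n\in I_l}(d_n+d_{n+1})\le|I_l|\min_{k\in I_l}M_k\le\sqrt{S(i,j)}.
$$
For $a<l<b$ we have $I_l=J_l$, so $\sum_{a<l<b}c_l\le S(i,j)$. Using (2.15) for these intermediate blocks, we conclude that
$$
\|x_i-x_j\|+d_i+d_j\le5\sqrt{S(i,j)}.\tag{2.16}
$$

*Step 2: regular scalar sequences.* Set $\kappa=\beta/(12\rho)<1/6$. Call a sequence $(p_n)$ of nonnegative reals *regular* if
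$$
(\forall n\in\mathbb N)\quad(1-3\kappa)p_n\le p_{n+1}\le p_n\le5p_{2n+1}.
$$
For such a sequence, set $\nu_n=p_n-p_{n+1}$ and
$$
a_n=w_n-w_{n+1}=\gamma_{n+1}p_{n+1}-(1-\lambda_n)\gamma_np_n.
$$
By (2.2), $\beta p_n/2\le a_n\le2\rho p_n$. Define $\psi_n=-\sum_{k<n}a_k(p_k+p_{k+1})/2$. For $i<j$,
$$
\begin{aligned}
B(i,j)&=\sum_{k=i}^{j-1}a_k\Big(\frac{p_k+p_{k+1}}2-p_j\Big)\asymp\sum_{i\le k\le k'<j}p_k\nu_{k'},\\
B(j,i)&=\sum_{k=i}^{j-1}a_k\Big(p_i-\frac{p_k+p_{k+1}}2\Big)\asymp\sum_{i\le k\le k'<j}\nu_kp_{k'}.
\end{aligned}\tag{2.17}
$$
If $k$ and $k'$ lie in the same block, in either order, then $p_{k'}\ge p_{2k+1}\ge p_k/5$. Hence $p_{k'}\nu_k\ge(p_k^2-p_{k+1}^2)/10$. Keeping only such pairs in (2.17) gives
$$
\min\{B(i,j),B(j,i)\}\gtrsim\sum_{l:\,I_l\neq\varnothing}|I_l|^2\min_{k\in I_l}(p_k^2-p_{k+1}^2).\tag{2.18}
$$

*Step 3: choice of $(p_n)$.* If $\alpha=0$, set $p_n=(\kappa^{-1}\sum_k\mu_k+\sum_{k\ge n}\mu_k)^{1/2}$. This sequence is regular and $p_n^2-p_{n+1}^2=\mu_n$. The claim follows from (2.16) and (2.18).

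Now let $\alpha\ge1$. For $\sigma>0$, set $\chi(\sigma)=\min\{\sigma^{-1/2},\sigma^{-4}\}$. Both $\chi$ and $\sqrt\chi$ are decreasing and integrable, and
$$
(\forall r\ge1)\quad r^{-4}\chi(\sigma)\le\chi(r\sigma)\le r^{-1/2}\chi(\sigma).\tag{2.19}
$$
Define
$$
\chi_{l,n}=\chi\big(2^{-l}(1+\kappa n)\big),\qquad p_{l,n}=\Big(\kappa^{-1}b_l^2\chi_{l,n}+\sum_{k\in J_l,\,k\ge n}\mu_k\Big)^{1/2}.\tag{2.20}
$$
Since $\chi_{l,n}\ge1$ for $n<N_{l+1}$, we have, for every $n$,
$$
\kappa^{-1}b_l^2\chi_{l,n}\le p_{l,n}^2\le(1+\kappa)\kappa^{-1}b_l^2\chi_{l,n}.
$$
By (2.19), $p_{l,n+1}^2\ge(1+\kappa)^{-5}p_{l,n}^2$ and $p_{l,n}^2\le16(1+\kappa)p_{l,2n+1}^2$. Thus each sequence $(p_{l,n})_n$ is regular. Furthermore, $p_{l,n}^2-p_{l,n+1}^2\ge\mu_n$ for $n\in J_l$. Comparison with the integrals of $\chi$ and $\sqrt\chi$ gives
$$
\sum_np_{l,n}^2\lesssim2^lb_l^2,\qquad\sum_np_{l,n}\lesssim2^lb_l.\tag{2.21}
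$$

If $\alpha\in\{1,3\}$, set $p_n=(\sum_lp_{l,n}^2)^{1/2}$. By (2.21), $\sum p_n^2<+\infty$. This sequence is regular and $p_n^2-p_{n+1}^2\ge\mu_n$, so (2.16) and (2.18) apply again. Since $w_n\le0$, we have $\theta_n\le-\psi_n\le2\rho\sum_kp_k^2$. If $\alpha=3$, then $\sum p_n\lesssim\sum2^lb_l<+\infty$, and $(w_n)$ is bounded.

If $\alpha=2$, set $p_n=(p_{l,n})_l\in\ell^2$ and $\psi_n=\sum_l\psi_{l,n}$, where $(\psi_{l,n})_n$ is attached to $(p_{l,n})_n$ as in Step 2. By (2.21), this series converges, $(p_n)$ is bounded, and $\|w_n\|^2\lesssim\sum4^lb_l^2<+\infty$. The function $B$ is the sum of its coordinatewise counterparts. Applying (2.18) to the $l$th coordinate and keeping only the $l$th term, we obtain $\min\{B(i,j),B(j,i)\}\gtrsim S(i,j)$. We conclude with (2.16). $\square$

*Proof of Theorem 2.2.* The implication (a)$\Rightarrow$(b) is clear, and (b)$\Rightarrow$(c) is part of [11, Theorem 2.2].

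*Necessity.* As in [11], equip $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$ with the scalar product $\sum_i\omega_i\langle v_i,v_i'\rangle$. Set
$$
Xv=z-\sum_i\omega_iL_i^*v_i,\qquad\phi(v)=\tfrac12\|Xv\|^2,\qquad h(v)=\sum_i\omega_i\big(g_i^*(v_i)+\langle v_i,r_i\rangle\big).
$$
Then $\nabla\phi(v)=-(L_iXv)_i$ is $\rho^{-1}$-Lipschitz, $2D(v,v')=\|Xv-Xv'\|^2$, and $F=\phi+h$ is the function in (1.2). Moreover, (2.1) coincides with (2.4). The Fenchel–Young inequality gives
$$
(\forall x\in\operatorname{dom}f)\quad F(v)\ge\tfrac12\|Xv-x\|^2+\tfrac12\|z\|^2-\tfrac12\|x-z\|^2-f(x).\tag{2.22}
$$
Thus $F$ is bounded below when the problem is feasible. All the necessity statements now follow from Proposition 2.3.

*Sufficiency.* Let $(x_n)\in\mathcal S_\alpha$, fix $\rho$ and admissible parameters satisfying (2.2), and apply Lemma 2.4. Take $m=1$, $r_1=0$, $z=x_0$, $\mathcal G_1=\mathcal H\oplus\mathcal K$, and $L_1x=(\rho^{-1/2}x,0)$. Set
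$$
\tilde x_n=x_n+\frac{x_{n+1}-x_n}{\lambda_n},\qquad\xi_n=x_n+\frac{\rho(x_{n+1}-x_n)}{s_n},\qquad h_n=\psi_n-\tfrac12\|\tilde x_n\|^2,
$$
and
$$
v_n=\Big(\sqrt\rho\,(x_0-x_n),-\sum_{k<n}s_kp_k\Big),\quad t_n=\big(\sqrt\rho\,(x_0-\tilde x_n),w_n\big),\quad y_n=(\rho^{-1/2}\xi_n,p_n).\tag{2.23}
$$
Then $v_0=0$ and
$$
x_n=z-L_1^*v_n,\qquad v_{n+1}=v_n+\lambda_n(t_n-v_n),\qquad v_n+\gamma_nL_1x_n=t_n+\gamma_ny_n.
$$
Hence $(x_n)$ is an orbit as soon as $y_n\in\partial g_1^*(t_n)$ for every $n$.

A direct computation gives
$$
h_i-h_j-\langle t_i-t_j,y_j\rangle=B(i,j)-\tfrac12\|\tilde x_i-\tilde x_j\|^2+\langle\tilde x_i-\tilde x_j,\xi_j-\tilde x_j\rangle.
$$
The last two terms are bounded in absolute value by a constant multiple of $(\|x_i-x_j\|+d_i+d_j)^2$. Replace $(p_n,\psi_n)$ by $(Ap_n,A^2\psi_n)$ with $A$ large. Then (2.13) shows that the left-hand side is nonnegative for all $i$ and $j$.

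Following the classical interpolation device of [16] (see also [19]), set
$$
h=\sup_{j\in\mathbb N}\big(h_j+\langle\cdot-t_j,y_j\rangle\big).
$$
Then $h\in\Gamma_0(\mathcal G_1)$, $h(t_n)=h_n$, and $y_n\in\partial h(t_n)$. Thus $g_1=h^*$ generates $(x_n)$, which proves (i).

If $\alpha=1$, then $(x_n)$ converges to a point $x$, and $y_n\to L_1x$. Moreover,
$$
g_1(y_n)=\langle t_n,y_n\rangle-h_n=\langle x_0-\tilde x_n,\xi_n\rangle+\tfrac12\|\tilde x_n\|^2+\theta_n
$$
is bounded above. By lower semicontinuity, $g_1(L_1x)<+\infty$, which proves (ii).

If $\alpha\ge2$, then $(t_n)$ lies in a closed ball. Adding the indicator function of this ball to $h$ preserves the inclusions $y_n\in\partial h(t_n)$ and makes $h^*$ real-valued and Lipschitz. This gives (a). Since $\mathcal G_1=\mathcal H\oplus\mathbb R$ when $\alpha=3$, both (iii) and (iv) follow. $\square$

**Remark 2.5.**

(i) In the feasible case, the limit of the orbit is $x=\operatorname{prox}_fz$. By Step 5 of the proof of Proposition 2.3, we may assume that $v_0\in\operatorname{dom}h$. Since $(E_n)$ is nonincreasing and summable, we have $\delta_n\to0$, $\|u_n\|=o(n^{-1/2})$, and $\|v_n\|=O(n^{1/2})$. Then (2.5) gives $F_n\to\inf F$, a known property of the forward-backward method [17]. By Fenchel–Rockafellar duality, (2.22) at $x$ reads $\|x_n-x\|^2\le2(F_n-\inf F)$.

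(ii) Our sequences also occur in the parallel Dykstra-like algorithm of [9], in which $L_i=\operatorname{Id}$ and $\gamma_n=\lambda_n=1$. Construct $g_1$ as above with $\rho=1$. Symmetrizing as in [3], set $g_2(x,p)=g_1(x,-p)$ and $\omega_1=\omega_2=1/2$. Run that algorithm in $\mathcal H\oplus\mathcal K$ from $z=(x_0,0)$. By induction, its two dual variables are mirror images of each other and its primal iterates are $(x_n,0)$.

## 3. Applications

We first restrict the functions $g_i$ to be indicator functions. We then describe the possible error sequences.

### 3.1. Best approximation and Dykstra's algorithm

**Problem 3.1.** Solve Problem 1.1 when each $g_i$ is the indicator function of a nonempty closed convex set $C_i\subset\mathcal G_i$. Equivalently, project $z$ onto $\bigcap_iL_i^{-1}(r_i+C_i)$.

We call a sequence $(x_n)$ in $\mathcal H$ a *shadow* of an instance of Problem 3.1 posed in $\mathcal H\oplus\mathbb R$ if that instance has an orbit of the form $(x_n,\zeta_n)$. Under the qualification condition, this one extra coordinate allows sets to generate everything that functions do.

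**Corollary 3.2.** *Let $(x_n)$ be a sequence in $\mathcal H$.*

(i) *It is a shadow of a qualified instance of Problem 3.1 if and only if it belongs to $\mathcal S_2$. When all the spaces are required to be finite-dimensional, the same holds with $\mathcal S_3$.*

(ii) *If it has finite quadratic variation and $\sum_nn\sup_{k\ge n}d_k^2<+\infty$, then it is a shadow of a feasible instance with $m=1$ and $\mathcal G_1=\mathcal H\oplus\mathbb R^2$.*

*Proof.* Necessity in (i) follows from Theorem 2.2. For the remaining claims, take $\rho=\gamma_n=\lambda_n=1$ and apply Lemma 2.4. Implicit constants may now depend on $(x_n)$. We shall use the identity
$$
B(i,j)=\theta_j-\theta_i+\langle w_i,p_i-p_j\rangle.\tag{3.1}
$$
We first show that the construction can be carried out so that
$$
(\theta_n)\text{ is bounded}\quad\text{and}\quad(\forall i,j)\quad|\theta_i-\theta_j|^2\lesssim B(i,j).\tag{3.2}
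$$

In case (i), (3.1) and $B\ge0$ give $|\theta_i-\theta_j|\le\sup_n\|w_n\|\,\|p_i-p_j\|$. For a regular scalar sequence and $i<j$, we have
$$
(p_i-p_j)^2\le2\sum_{i\le k\le k'<j}\nu_k\nu_{k'}\quad\text{and}\quad\nu_k\le p_k.
$$
Applying (2.17) coordinatewise, we get $\|p_i-p_j\|^2\lesssim\min\{B(i,j),B(j,i)\}$. This proves (3.2).

In case (ii), use the construction for $\alpha=1$, but replace $M_k$ by the larger number $2\sup_{n\ge N_l}d_n$ for $k\in J_l$. Then (2.16) persists, and the hypothesis ensures that $\sum2^lb_l^2<+\infty$. Now $\mu_k=2^{-l}b_l^2$ on $J_l$, so (2.19) and (2.20) give $p_{l,n}^2-p_{l,n+1}^2\asymp p_{l,n}^2/(n+1)$. Hence $\nu_n\asymp p_n/(n+1)$. For $i<j$, (2.17) then yields
$$
(i+1)(p_i-p_j)^2\lesssim\sum_{i\le k\le k'<j}\frac{p_kp_{k'}}{k'+1}\asymp B(i,j)\lesssim\sum_{i\le k\le k'<j}\frac{p_kp_{k'}}{k+1}\asymp B(j,i).
$$
Since $\sum p_n^2<+\infty$, we also have $|w_i|^2\lesssim i+1$ and $B(i,j)\le\psi_i-\psi_j\lesssim1$. By (3.1),
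$$
0\le\theta_j-\theta_i=B(i,j)+|w_i|(p_i-p_j)\lesssim\sqrt{B(i,j)}\lesssim\sqrt{B(j,i)}.
$$
This proves (3.2) and shows that $(\theta_n)$ converges.

In both cases, set $\zeta_0=0$ and
$$
\zeta_{n+1}=\big(Z^2+2\theta_n-\|x_{n+1}-x_0\|^2\big)^{1/2},\qquad\hat x_n=(x_n,\zeta_n).
$$
The sequence $(x_n)$ is bounded, and $\|x_{i+1}-x_{j+1}\|^2\le B(i,j)$ by (2.13). In view of (3.2), we can take $Z$ so large that $\zeta_{n+1}\ge Z/2$ and $|\zeta_{i+1}-\zeta_{j+1}|^2\le B(i,j)$ for all indices.

For the sequence $(\hat x_n)$ and $L_1\hat x=(\hat x,0)$, the points in (2.23) are
$$
t_n=(\hat x_0-\hat x_{n+1},w_n),\qquad y_n=(\hat x_{n+1},p_n).
$$
Since $\|\hat x_{n+1}-\hat x_0\|^2=Z^2+2\theta_n$, (3.1) gives
$$
\langle t_i,y_i-y_j\rangle=B(i,j)-\tfrac12\|\hat x_{i+1}-\hat x_{j+1}\|^2\ge0.
$$
Hence the closed convex set
$$
C_1=\{y\mid(\forall n\in\mathbb N)\ \langle t_n,y-y_n\rangle\le0\}
$$
contains every $y_n$, and $y_n\in\partial\iota_{C_1}^*(t_n)$. As in the proof of Theorem 2.2, $(\hat x_n)$ is an orbit.

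In case (ii), $(y_n)$ converges to a point in $C_1\cap\operatorname{ran}L_1$, so the instance is feasible. In case (i), $(t_n)$ and $(y_n)$ are bounded and $\langle t_n,L_1(0,R)\rangle\le-RZ/2$ for $R>0$. Thus $L_1(0,R)\in\operatorname{int}C_1$ for large $R$, and the instance is qualified. $\square$

We leave open whether every sequence in $\mathcal S_1$ is a shadow of a feasible instance of Problem 3.1.

Now consider Dykstra's algorithm [7] for two closed convex subsets $C$ and $C'$ of $\mathcal H$. After the second correction term is eliminated, it reads
$$
x_0=z,\quad v_0=0,\qquad v_{n+1}=(\operatorname{Id}-P_C)(v_n+x_n),\qquad x_{n+1}=P_{C'}(z-v_{n+1}).\tag{3.3}
$$

**Corollary 3.3.** *Suppose that $C\cap C'\neq\varnothing$ and set $x=P_{C\cap C'}z$. If $z-x\in N_Cx+N_{C'}x$, then the iterates (3.3) satisfy $\sum n^2d_n^2<+\infty$ and have finite length. Without this condition they can have infinite length, even when $\mathcal H=\mathbb R^3$ and $C'$ is a plane.*

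*Proof.* We use the dual interpretation of [10]. From $n=1$ on, (3.3) is (2.4) with $\rho=\gamma_n=\lambda_n=1$, $h=\iota_C^*$, and
$$
\phi(v)=\tfrac12\|z-v\|^2-\tfrac12\operatorname{dist}(z-v,C')^2,\qquad Xv=-\nabla\phi(v)=P_{C'}(z-v).
$$
If $v\in N_Cx$ and $z-x-v\in N_{C'}x$, then $-\nabla\phi(v)=x\in\partial h(v)$. Thus $v$ minimizes $\phi+h$, and Proposition 2.3 gives the first claim.

For the second claim, consider the real sequence that equals $(-1)^l/(l+1)$ at $N_l$ and is affine on each interval $[N_l,N_{l+1}]$. Its length is infinite, and its increments on $J_l$ are at most $2^{1-l}/(l+1)$.

Its quadratic variation is finite. Indeed, in an increasing family of indices, the consecutive pairs contained in $J_l$ contribute at most $4/(l+1)^2$ in total. At most one pair leaves $J_l$, and it contributes at most the same amount.

Corollary 3.2(ii) therefore applies and yields a set $C_1\subset\mathbb R^3$. With $C=C_1$, $C'=\mathbb R^2\times\{0\}$, and $z=(\hat x_0,0)$, the iterates (3.3) are $(\hat x_n,0)$, which have infinite length. $\square$

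### 3.2. Convergence curves and image recovery

We call $(\|x_n-\operatorname{prox}_fz\|)_{n\in\mathbb N}$ the *convergence curve* of an orbit of a feasible problem.

**Corollary 3.4.** *A sequence $(e_n)$ of nonnegative reals is a convergence curve of a qualified instance of Problem 1.1 if and only if*
$$
e_n\to0\quad\text{and}\quad\sum_nn^2|e_{n+1}-e_n|^2<+\infty.
$$
*For feasible instances, the second condition becomes $(e_n)\in\mathcal S_1$. For qualified finite-dimensional instances, it becomes $(e_n)\in\mathcal S_3$.*

*Proof.* Necessity follows from Theorem 2.2, Remark 2.5(i), and the inequality $|e_i-e_j|\le\|x_i-x_j\|$. For sufficiency, apply Theorem 2.2 to $x_n=e_nu$, where $\|u\|=1$. By Remark 2.5(i), the resulting problem has solution $0$. $\square$

For example, $1/(\sqrt{n+2}\,\log(n+2))$ is a convergence curve of a qualified problem, but of no qualified finite-dimensional one. The much smaller sequence $(2+(-1)^n)(n+1)^{-3/2}$ is a convergence curve of a feasible problem, but of no problem with a dual solution. Thus the size of the error does not determine whether a curve can occur.

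Finally, the total variation image recovery model in $\mathrm H^1_0(\Omega)$ of [11, Problem 3.4] is qualified, by the proof of [11, Corollary 3.6]. When Algorithm 2.1 is applied to it, with adjoints taken in $\mathrm H_0^1(\Omega)$, the successive images therefore have finite length in that space. By Tonelli's theorem, for almost every $\omega\in\Omega$, the sequences $(x_n(\omega))$ and $(\nabla x_n(\omega))$ also belong to $\mathcal S_2$ and have finite length.
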